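# Shortest Paths in 3D for a Dubins Vehicle with Bounded Pitch and Yaw Rates and Zero Roll Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, the structure of the shortest path between two 3D configurations (location and full orientation) is derived for a vehicle with symmetric bounds on its pitch and yaw rates and zero roll rate. We show that every shortest path is a finite concatenation of segments of nine types: eight circular arcs and a straight line. More precisely, it consists of a bounded number of segments and *corkscrews*, which are nearly straight stretches of short arcs. No finite list of segment sequences is sufficient, and the worst-case loss from allowing only $N$ segments is of exact order $N^{-1/2}$. For fixed orientations at a distance $D\to\infty$, we obtain the optimal length up to $o(1/D)$. For almost all orientations whose headings make acute angles with the line of sight, the shortest path then has no straight segment and has order $D^2$ arcs. It approaches an explicit periodic pattern, which changes from four arcs to six when the ratio of the rate bounds exceeds $\sqrt2$.

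## I. Introduction

Fixed-wing aircraft and many underwater vehicles must keep moving forward and can turn only at a bounded rate. In the plane, planning for such vehicles rests on the theorem of Dubins [1]: every shortest path is of type $CSC$ or $CCC$, or is a subpath of one of these. Here, $C$ is an arc of minimum radius and $S$ is a straight segment. This article asks what replaces that theorem in 3D when the full orientation is prescribed.

### A. Planning in 3D

Sussmann [2] studied space curves with a single curvature bound and prescribed locations and headings. The minimizers are $CSC$ or $CCC$ paths, their subpaths, or helicoidal arcs. Chitsaz and LaValle [3] added an altitude control to the planar model. Neither model prescribes the roll angle. For rigid bodies with finitely many available motions, necessary conditions and numerical searches are given in [4], [5].

### B. The pitch and yaw model and its connection to the sphere

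Kumar, Darbha, Manyam, and Casbeer [6] proposed a model whose configuration is a location $\mathbf X$ and an orientation $\mathbf R=[\mathbf T\ \mathbf Y\ \mathbf U]\in SO(3)$. The orientation is a rotation minimizing frame [7]:

$$
\mathbf X'=\mathbf T,\quad \mathbf T'=k_1\mathbf Y+k_2\mathbf U,\quad \mathbf Y'=-k_1\mathbf T,\quad \mathbf U'=-k_2\mathbf T. \tag{1}
$$

The measurable control $k=(k_1,k_2)$ takes values in $\mathcal K=[-M_1,M_1]\times[-M_2,M_2]$, where $M_1,M_2>0$ bound the yaw and pitch rates. The goal is to connect $(\mathbf X_i,\mathbf R_i)$ to $(\mathbf X_f,\mathbf R_f)$ with the least length, denoted by $L^*$.

A *segment* is a subpath of positive length on which $k$ has one of nine constant values:

- $C$ segments have $k=(\pm M_1,\pm M_2)$. They are denoted by $L_{si},R_{si},L_{so},R_{so}$, where $L$ means $k_1>0$ and $si$ means $k_2>0$.
- $G$ segments have $k=(\pm M_1,0)$, denoted by $L_p,R_p$, or $k=(0,\pm M_2)$, denoted by $G_{si},G_{so}$.
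- $S$ segments have $k=0$.

We call $C$ and $G$ segments *curved*. Adjacent segments with the same control are counted once.

When one control stays at a bound, the vehicle moves on a sphere. Building on [8], [9], the authors of [6] derived candidate paths on the unit sphere for turning radii up to $\sqrt3/2$. Their sequel [10] sets the goal of a finite candidate list for (1). It adopts the nine segments on the expectation that optimal controls are bang-bang, and constructs paths without claiming optimality. To our knowledge, neither the sufficiency of the nine segments nor the existence of a finite list has been decided. Finiteness is not automatic, since related attitude and trajectory problems have optimal controls with infinitely many switchings [11].

### C. Contributions

The contributions, which hold for all $M_1,M_2>0$, are as follows.

- **Structure (Theorem 6).** Every shortest path, normal or abnormal, is a finite concatenation of segments. It splits into a number of segments and corkscrews that is bounded independently of the configurations.
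- **Finite lists (Theorem 8).** The number of segments is unbounded, even over a compact set of configurations. Allowing only $N$ segments causes a worst-case loss of exact order $N^{-1/2}$.
- **Distant configurations (Theorem 11).** For fixed orientations and distance $D\to\infty$, correcting a roll mismatch $\theta$ costs $\kappa\theta^2/D+o(1/D)$. When the optimal mismatch is unique and nonzero, the path is a single corkscrew apart from two ends of bounded length. Its limiting pattern is given in Table I.

**Table I. Limiting corkscrew for $M_1\le M_2$**

| Rate bounds | Repeated pattern | Fraction $\rho$ of length on $C$ segments | $\kappa$ |
|---|---|---|---|
| $M_2\le\sqrt2M_1$ | $R_{si}R_{so}L_{so}L_{si}$ | $1$ | $\frac23(M_1^{-2}+M_2^{-2})$ |
| $M_2>\sqrt2M_1$ | $R_{si}R_pR_{so}L_{so}L_pL_{si}$ | $(2M_1^2/M_2^2)^{1/3}$ | $\frac{1}{(2-\rho)M_1^2}$ |

Several tools come from earlier work. Bounding switchings through the index of the second variation is due to Agrachev and Gamkrelidze [12]. It was applied to driftless systems with two bounded inputs in [13], [14]. The penalty argument that avoids assuming a unique adjoint vector follows Arutyunov [15]. The relation between roll and the area enclosed by the heading is classical [16].

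*Paper Organization:* Section II derives the necessary conditions, and Section III obtains the structure of shortest paths. Section IV constructs corkscrews and treats finite lists. Section V treats distant configurations, and Section VI concludes.

## II. Problem Formulation and Hamiltonian Construction

After scaling lengths, and relabeling $(\mathbf Y,\mathbf U)$ as $(\mathbf U,-\mathbf Y)$ if needed, we assume

$$M_1\le M_2,\qquad M_1^2+M_2^2=1.$$

Until Section V, the constants implied by $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $M_1,M_2$. We identify $\mathbb R^2$ with $\mathbb C$ and write $a\wedge b=a_1b_2-a_2b_1$.

Write $\mathbf X_f-\mathbf X_i=D\mathbf e$, where $D\ge0$ and $|\mathbf e|=1$. Every connecting path of length $L$ satisfies

$$\int_0^L|\mathbf T-\mathbf e|^2ds=2(L-D). \tag{2}$$

On a curved segment, $\mathbf T$ moves along a great circle at a speed in $[M_1,1]$. Hence, if $N$ curved segments have lengths $\ell_j=O(1)$ with sum $\ell$, then for any unit vector $\mathbf e$ the integral over these segments satisfies

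$$\int|\mathbf T-\mathbf e|^2ds\gtrsim\sum_j\ell_j^3\ge\ell^3/N^2. \tag{3}$$

**Lemma 1.** *A shortest path exists, and $L^*\le D+O(1)$.*

*Proof.* By Euler angles, three $G$ segments produce any orientation. Turn to the heading $\mathbf e$, travel the distance $D$, and turn to $\mathbf R_f$. The location error is $O(1)$. A full yaw circle followed by a full pitch circle restores the configuration and passes through the headings $\pm\mathbf T_f,\pm\mathbf Y_f,\pm\mathbf U_f$. Straight segments inserted at these headings remove the error. Since $\mathcal K$ is compact and convex, Filippov's theorem [17] gives a minimizer. ∎

Let $g=(\mathbf R,\mathbf X)\in SE(3)$. For $a=(a_0,a_1,a_2)$, let $\hat a\in\mathfrak{se}(3)$ have body velocity $(a_0,0,0)$ and body angular velocity $(0,-a_2,a_1)$. Then (1) reads $g'=g\hat v$ with $v=(1,k)$.

A covector $\lambda\in\mathfrak{se}(3)^*$ is a pair of constant vectors $(\mathbf p,\mathbf m_0)$. With $\mathbf m=\mathbf m_0+\mathbf p\times\mathbf X$, define

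$$p_0=\mathbf p\cdot\mathbf T,\quad q=-(\mathbf p\cdot\mathbf Y,\ \mathbf p\cdot\mathbf U),\quad \mu=\mathbf m\cdot\mathbf T,\quad \varphi=(\mathbf m\cdot\mathbf U,\ -\mathbf m\cdot\mathbf Y).$$

The Hamiltonian is $\langle\lambda,\mathrm{Ad}_g\hat v\rangle=p_0+k\cdot\varphi$. Differentiation gives

$$\varphi_1'=q_1-\mu k_2,\quad \varphi_2'=q_2+\mu k_1,\quad q'=p_0k,\quad \mu'=\varphi\wedge k,\quad p_0'=-k\cdot q. \tag{4}$$

The following quantities are constant:

$$|\mathbf p|^2=p_0^2+|q|^2,\qquad \mathbf m\cdot\mathbf p=\mu p_0-\varphi\wedge q. \tag{5}$$

To allow changes of speed, consider the cone $\mathcal C=\{a:|a_j|\le M_ja_0,\ j=1,2\}$. Call $w\in L^\infty([0,L],\mathbb R^3)$ *two-sided* if $v\pm\varepsilon w\in\mathcal C$ almost everywhere (a.e.) for some $\varepsilon>0$. These variations form a linear space.

**Lemma 2.** *For every shortest path of length $L>0$, there are $\lambda\ne0$ and a constant $h\ge0$ such that*

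$$k\cdot\varphi=M_1|\varphi_1|+M_2|\varphi_2|=h-p_0\quad\text{a.e.}, \tag{6}$$

*and the quadratic form*

$$Q(w)=\iint_{s<t}\big\langle\lambda,[\mathrm{Ad}_{g(s)}\hat w(s),\mathrm{Ad}_{g(t)}\hat w(t)]\big\rangle\,ds\,dt$$

*is not positive definite on any seven-dimensional space of two-sided variations.*

*Proof.* For small $w$, let $g_w'=g_w(\hat v+\hat w)$ and $g_w(0)=g(0)$. Define the smooth maps $F(w)=\log(g_w(L)g(L)^{-1})$ and $\Lambda(w)=\int w_0\,ds$. With $\xi=\mathrm{Ad}_g\hat w$, we have $(g_wg^{-1})'=(g_wg^{-1})\xi$. Therefore,

$$F(w)=\int\xi\,ds+\frac12\iint_{s<t}[\xi(s),\xi(t)]\,ds\,dt+o(\|w\|^2).$$

If $v+w\in\mathcal C$ and $F(w)=0$, then reparameterizing by arc length gives a competing path. Hence, $\Lambda(w)\ge0$.

Fix a finite-dimensional space $\mathcal W$ of two-sided variations, and bounded functions $u^1,\dots,u^r$ with $v+u^j\in\mathcal C$. Identify $y=(w,t)\in\mathcal W\times\mathbb R_+^r$ with the variation $w+\sum t_ju^j$. By convexity, this variation is admissible for $y$ in a small closed Euclidean ball. On that set, let $y_n$ minimize

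$$\Lambda(y)+\tfrac n2|F(y)|^2+|y|^4.$$

Any limit point satisfies $F=0$ and $\Lambda+|y|^4\le0$. Hence, $y_n\to0$.

Normalize $(1,-nF(y_n))$ to a unit vector $(h_n,\lambda_n)$, and pass to a limit $(h,\lambda)$. The first-order conditions give

$$\langle\lambda,F'(0)u^j\rangle\le h\Lambda(u^j).$$

The second-order conditions give $\langle\lambda_n,F''(y_n)(w,w)\rangle\le o(1)|w|^2$ on $\mathcal W\cap\ker F'(y_n)$. This subspace has codimension at most six in $\mathcal W$. Thus, $Q=\langle\lambda,F''(0)\rangle$ is not positive definite on any seven-dimensional subspace of $\mathcal W$.

The unit vectors $(h,\lambda)$ with $h\ge0$ and these two properties form a nonempty compact set. The set shrinks as $\mathcal W$ and $\{u^j\}$ grow, so one vector works for all choices. For measurable $E$ and $\bar k\in\mathcal K$, take $u=\pm v\mathbf 1_E$ and $u=(1,\bar k)\mathbf 1_E$. We obtain $p_0+\bar k\cdot\varphi\le h=p_0+k\cdot\varphi$ a.e., which is (6). Finally, $\lambda=0$ would force $h=0$, which is impossible. ∎

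## III. Characterization of the Optimal Path

Fix a shortest path and a covector from Lemma 2. Let $\zeta=(p_0,q,\mu,\varphi)$. This vector never vanishes, and $|\zeta'|\lesssim|\zeta|$. Define

$$\delta(s)=\frac{|(q,\mu,\varphi)(s)|}{|\zeta(s)|}\in[0,1].$$

The analysis has two cases:

- Case 1: where $\delta>0$, the second-order condition bounds the number of segments locally.
- Case 2: where $\delta$ is small, that bound deteriorates, and we use (4) directly.

Both cases rely on the following lemma. Its spherical part is contained in the phase portrait analysis of [6], and we include a short proof.

**Lemma 3.** *Consider a shortest path of length at most $1$.*

*(a) If $k$ lies a.e. on one side of $\mathcal K$, the path is $CGC$, where some segments may be absent.*

*(b) If $k\in\{A,-A\}$ a.e. for a vertex $A$ of $\mathcal K$, the path has at most three segments.*

*Proof.* (a) Suppose $k_2$ is constant and equal to $\pm M_2$; the other sides are symmetric. Since $\mathbf X+\mathbf U/k_2$ is constant, the orientation determines the location. The path is therefore time-optimal on $SO(3)$ for the single control $k_1$.

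Pontryagin's maximum principle gives a constant $\mathbf n\ne0$ such that $f=\mathbf n\cdot\mathbf U$ satisfies $k_1f=M_1|f|$, and $\bar h=k_1f-k_2\mathbf n\cdot\mathbf Y$ is a nonnegative constant. Then

$$f'=-k_2\,\mathbf n\cdot\mathbf T,\qquad f''+f=\bar hk_1.$$

Suppose $f>0$ between two zeros $s_0$ and $s_0+\ell$. Integrating $f''+f\ge0$ against $\sin(\pi(s-s_0)/\ell)$ gives $\ell\ge\pi$, which is impossible. The same holds if $f<0$. Hence, the zero set of $f$ is empty, a point, or an interval. If it is an interval, then $\mathbf n$ is parallel to $\mathbf Y$ there, so $\bar h\ne0$ and $k_1=0$ there.

(b) The controls $tA$ with $|t|\le1$ are admissible and define a planar Dubins problem. The path is optimal for that problem, so the theorem of Dubins applies. ∎

### A. Case 1: $\delta>0$

**Lemma 4.** *There is a constant $c_1\in(0,\frac14]$ with the following property. If $\delta(s_0)>0$, then on $I=\{s\in[0,L]:|s-s_0|\le c_1\delta(s_0)\}$ the path consists of at most $651$ segments, all curved.*

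*Proof.* Scale $\lambda$ so that $|\zeta(s_0)|=1$, and put $\delta_0=\delta(s_0)$. If $|\varphi(s_0)|\ge\delta_0/2$ and $c_1$ is small, one component of $\varphi$ has no zero on $I$. Then (6) and Lemma 3(a) give the result. We may therefore assume $|(q,\mu)(s_0)|\ge\delta_0/2$. The skew form

$$\sigma(a,b)=\langle\lambda,\mathrm{Ad}_{g(s_0)}[\hat a,\hat b]\rangle=q_1(a_0b_1-a_1b_0)+q_2(a_0b_2-a_2b_0)+\mu(a_1b_2-a_2b_1),$$

with coefficients evaluated at $s_0$, then has norm $\gtrsim\delta_0$.

Call a vertex $A$ of $\mathcal K$ *present* in an interval if the conditions $k_1\ne-A_1$ and $k_2\ne-A_2$ hold together on a subset of positive measure. In that case, both $|k_j+A_j|$ are bounded away from zero on a subset $E$ of positive measure. The variation

$$(1,A)\,\mathbf 1_E/|E| \tag{7}$$

is then two-sided. Call an interval *rich* if at least three vertices are present in it.

We claim that $I$ contains at most $108$ rich intervals with disjoint interiors. Otherwise, since there are four triples of vertices, the same triple is present in $28$ of them. The three corresponding vectors $(1,A)$ form a basis of $\mathbb R^3$. Hence, two of them, in a suitable order $a,b$, satisfy $\sigma(a,b)\gtrsim\delta_0$.

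Divide the $28$ intervals into seven consecutive groups of four. In group $j$, place variations of the form (7), with signs, whose integrals are $a,b,-a,-b$ in this order. Let $w^j$ be their sum. Replacing $g(s)$ and $g(t)$ by $g(s_0)$ changes the integrand of $Q$ by $O(|I|\,|w(s)|\,|w(t)|)$. After this replacement, the cross terms between groups vanish because $\int w^j=0$, and each $w^j$ contributes $2\sigma(a,b)$. Thus,

$$Q\Big(\sum_{j=1}^7t_jw^j\Big)=\big(2\sigma(a,b)+O(c_1\delta_0)\big)\sum_{j=1}^7t_j^2.$$

For small $c_1$, this contradicts Lemma 2. The claim follows.

A rich interval remains rich when it is slightly shortened. Hence, each point of $I$ other than its right end begins an interval that is not rich, since otherwise there would be infinitely many disjoint rich intervals. Starting from the left, repeatedly take the longest interval that is not rich. Any two consecutive pieces have a rich union, so at most $217$ pieces cover $I$.

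At most two vertices are present in each piece. Now $k$ is the convex combination of the vertices $A$ with weights $\prod_j|k_j+A_j|/(2M_j)$, and the weight of a vertex that is not present vanishes a.e. If the present vertices lie on one side, then so does $k$. If they are $A$ and $-A$, the vanishing of the other two weights forces $k=\pm A$. By Lemma 3, each piece consists of at most three segments, all curved. ∎

By covering, a subpath of length $\ell$ on which $\delta\ge\delta_0>0$ consists of

$$O(1+\ell/\delta_0)\ \text{ segments, all curved.} \tag{8}$$

### B. Case 2: $\delta$ small

**Lemma 5.** *There is a constant $\delta_1\in(0,\frac1{20}]$ with the following property. Suppose $\delta\le\bar\delta\le\delta_1$ on an interval $J$. Then $\mathbf p\ne0$. Scale $\lambda$ so that $|\mathbf p|=1$, and put $\nu=|\mathbf m\cdot\mathbf p|$.*

*(a) We have $\nu\le2\delta$ on all of $[0,L]$.*

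*(b) The interval $J$ is the union of an initial interval, a core, and a terminal interval, any of which may be empty. The initial and terminal intervals each have length $O(\bar\delta)$ and at most three segments. If the core has positive length, then $|\mathbf T-\mathbf p|\le2\nu$ on it.*

*Proof.* Wherever $\delta\le\delta_1$, we have $p_0\neq0$, and after scaling, $|\zeta|=1+O(\delta^2)$. By (6), $p_0\ge-|\varphi|$, so (5) gives $p_0=1+O(\delta^2)$. It follows that $\nu\le|\mu|+|\varphi||q|\le2\delta$ at such points. At all other points, $\nu\le2\delta_1<2\delta$. This proves (a).

For $j=1,2$, consider the condition

$$\varphi_j\ne0,\qquad \operatorname{sgn}(\varphi_j)\,q_j\ge|\mu|. \tag{9}$$

Once (9) holds, it persists to the end of $J$. Indeed, as long as $\varphi_j>0$, (4) and (6) give, for small $\delta_1$,

$$(q_j-|\mu|)'\ge M_jp_0-|\varphi|\ge M_1/2,\qquad \varphi_j'\ge q_j-|\mu|\ge0.$$

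The case $\varphi_j<0$ is symmetric. Hence, the points at which (9) holds for some $j$ form a terminal interval on which one fixed $\varphi_j$ has no zero. By the first inequality, its length is $O(\bar\delta)$, which is at most $1$ for small $\delta_1$. Lemma 3(a) applies to it. In the same way, the condition $\varphi_j\ne0$, $\operatorname{sgn}(\varphi_j)q_j\le-|\mu|$ persists backward and defines the initial interval.

On the remaining core, $|q_j|<|\mu|$ wherever $\varphi_j\ne0$. On the set where $\varphi_j=0$, we have $\varphi_j'=0$ a.e., so (4) gives $|q_j|\le|\mu|$ a.e. By continuity, $|q|\le\sqrt2|\mu|$ throughout a core of positive length. Then (5) gives $\nu=(1+O(\delta_1))|\mu|$. Finally,

$$|\mathbf T-\mathbf p|^2=\frac{2|q|^2}{1+p_0}\le4\nu^2.\qquad∎$$

### C. Structure of the optimal path

A *corkscrew* with axis $\mathbf p$ and width $\nu\in(0,\frac1{10}]$ is a finite concatenation of curved segments, of total length at least $\nu$, along which $|\mathbf T-\mathbf p|\le2\nu$.

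**Theorem 6.** *There is a number $N_0$, depending only on $M_2/M_1$, such that every shortest path of (1) is a concatenation of at most $N_0$ pieces, each a segment or a corkscrew. In particular, it is a finite concatenation of segments. Moreover:*

*(a) The corkscrews have a common axis and a common width $\nu$, and one of length $\ell$ has $\asymp\ell/\nu$ segments.*

*(b) A shortest path that contains an $S$ segment has at most $N_0$ segments in total.*

*Proof.* Choose a maximal $c_1\delta_1$-separated subset of $\{s:\delta(s)\ge\delta_1\}$. The intervals of radius $c_1\delta_1$ about its points cover this set, and no point lies in more than three of them. By Lemma 4, each consists of at most $651$ curved segments.

If $L\le1$, there are $O(1)$ such intervals by separation. If $L>1$, each contributes $\gtrsim1$ to the integral in (2), by (3). Lemma 1 then shows that there are again $O(1)$ of them.

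The complement consists of $O(1)$ intervals to which Lemma 5 applies, all with the same $\mathbf p$ and $\nu$. Only their cores remain to be described. If $\nu=0$, every core of positive length is an $S$ segment.

If $\nu>0$, then $\delta\ge\nu/2$, so a core of length $\ell$ has $O(1+\ell/\nu)$ curved segments by (8). Each has length $O(\nu)$, because $|\mathbf T-\mathbf p|\le2\nu$. Thus, a core with $\ell<\nu$ has $O(1)$ segments, and any other core is a corkscrew as in (a).

Finally, Lemma 4 shows that $\delta=0$ on an $S$ segment. Then $\nu=0$, which proves (b). ∎

## IV. Path Construction and Finite Candidate Lists

### A. Coordinates about a direction

Take a unit vector $\mathbf e$ as the first coordinate axis, and define

$$c=\mathbf T\cdot\mathbf e,\qquad z=-(\mathbf Y\cdot\mathbf e,\ \mathbf U\cdot\mathbf e)=|z|e^{i\alpha}.$$

Then $c^2+|z|^2=1$ and $z'=ck$. For $c>0$, the *roll angle* $\psi$ about $\mathbf e$ is defined by

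$$\mathbf R=\mathrm{Rot}_1(\psi+\alpha)\,\mathrm{Rot}_3(\arccos c)\,\mathrm{Rot}_1(-\alpha),$$

where $\mathrm{Rot}_j$ is a rotation about axis $j$. It is a smooth function of $\mathbf R$ modulo $2\pi$, also at $z=0$. A zero roll rate means $(\psi'+\alpha')c=\alpha'$.

Let $\chi=\mathbf X\cdot\mathbf e$, and let $X_\perp\in\mathbb C$ be the lateral location. While $c>0$, (1) becomes

$$\frac{dz}{d\chi}=k,\qquad \frac{d\psi}{d\chi}=\frac{z\wedge k}{c(1+c)},\qquad \frac{dX_\perp}{d\chi}=\frac{e^{i\psi}z}{c},\qquad \frac{ds}{d\chi}=\frac1c. \tag{10}$$

Thus, a small loop of $z$ rolls the vehicle by approximately the enclosed area.

The *alignment maneuver* applies $k_j=-M_j\operatorname{sgn}z_j$ until $z=0$. It has type $CG$, where a segment may be absent. If $|z|\le\epsilon$ initially and $\epsilon$ is small, it has length $O(\epsilon)$ and changes $\psi$ and $X_\perp$ by $O(\epsilon^2)$. Its *excess* $\int(1-c)\,ds$ is $O(\epsilon^3)$.

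### B. An explicit corkscrew

Let $\rho$ be as in Table I. Define $Z_*=(M_1x_*,M_2y_*)$ by

$$x_*(t)=1-t,\quad y_*(t)=\min(t,\rho,2-t)\quad(0\le t\le2),\qquad Z_*(t+2)=-Z_*(t).$$

This curve has period $4$. It is a rhombus if $\rho=1$ and a hexagon otherwise, and its velocity runs through the pattern in Table I. Its enclosed area $\mathcal A$ and its cost $\mathcal B=\int_0^4\frac12|Z_*|^2dt$ are

$$\mathcal A=2M_1M_2\rho(2-\rho),\qquad \mathcal B=\tfrac23M_1^2+2M_2^2\rho^2\left(1-\tfrac23\rho\right).$$

In both rows of Table I, substitution gives $\kappa=4\mathcal B/\mathcal A^2$.

**Lemma 7.** *There are constants $\epsilon_0,n_0,K>0$ with the following property. Let $\mathbf X_f-\mathbf X_i=D\mathbf e$ and $|\mathbf T_i-\mathbf e|,|\mathbf T_f-\mathbf e|\le\epsilon\le\epsilon_0$. Let $\theta=\operatorname{dist}(\psi_f-\psi_i,2\pi\mathbb Z)$. For each integer $n\ge n_0$, there is $\tau\ge0$ satisfying*

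$$n\mathcal A\tau^2=(\theta+O(\epsilon^2))(1+O(1/n))$$

*such that, if $D\ge4n\tau+K(\tau+\epsilon)$, some connecting path has at most $6n+11$ segments and length at most*

$$D+n\mathcal B\tau^3+O(\tau^3+\epsilon^3).$$

*Proof.* Begin with an alignment maneuver, and end with one constructed backward from the final configuration. The roll needed between them has magnitude $\theta+O(\epsilon^2)$.

After the first maneuver, move $z$ from $0$ to $\tau Z_*(0)$ by a $G$ segment. Traverse $\tau Z_*$, or its mirror image, $n$ times, and return to $0$. The two radial moves produce no roll. By (10), each loop advances $\chi$ by $4\tau$, rolls by $\pm\mathcal A\tau^2(1+O(\tau^2))$, and has excess $\mathcal B\tau^3(1+O(\tau^2))$. By continuity, some $\tau=O(n^{-1/2})$ gives exactly the required roll.

The mean of $Z_*$ is zero, and $e^{i\psi}/c$ varies by $O(\tau^2)$ over one loop. Hence, the loops change $X_\perp$ by $O(n\tau^4)=O(\tau^2)$. The total lateral error is thus $O(\tau^2+\epsilon^2)$.

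A pair $L_pR_p$ or $R_pL_p$ with equal arc lengths shifts the vehicle laterally along $\pm\mathbf Y$ and restores its orientation. A pair of opposite pitch arcs does the same along $\pm\mathbf U$. Two such pairs remove the lateral error exactly, with length $O(\tau+\epsilon)$ and excess $O(\tau^3+\epsilon^3)$. One $S$ segment supplies the remaining advance. ∎

### C. Non-existence of a finite list

Let $L_N$ be the infimum of the lengths of connecting paths that consist of at most $N$ segments.

**Theorem 8.** *(a) There is a constant $c_2>0$ with the following property. Let $\mathbf T_i=\mathbf T_f=\mathbf e$ and $D\ge1$, and let $\mathbf R_f$ be $\mathbf R_i$ rotated about $\mathbf e$ by an angle $0<\theta\le\min(\pi,c_2D)$. Then every shortest path has $\gtrsim D^2/\theta$ segments. In particular, no finite list of segment sequences is sufficient, even for $D=1$.*

*(b) For all sufficiently large $N$, the supremum over all pairs of configurations satisfies*

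$$\sup\,(L_N-L^*)\asymp N^{-1/2}.$$

*Proof.* For the configurations in (a), apply Lemma 7 with $\epsilon=0$ and $n=\lfloor\eta D^2/\theta\rfloor$. Its hypotheses hold if first $\eta$ and then $c_2$ are chosen small. Hence,

$$L^*-D\lesssim\theta^2/D. \tag{11}$$

Now consider any connecting path with $N$ segments and excess $\mathcal E=L-D$ below a small constant. Since $\mathbf T$ is $1$-Lipschitz, (2) gives $|\mathbf T-\mathbf e|\le1$ everywhere. So each curved segment has length $O(1)$. By (3), the curved segments have total length $\ell\lesssim N^{2/3}\mathcal E^{1/3}$. Only these segments produce roll, so (10) and the Cauchy–Schwarz inequality give

$$\theta\le\int_{\text{curved}}|z|\,ds\le\sqrt{2\mathcal E\ell}\lesssim N^{1/3}\mathcal E^{2/3}. \tag{12}$$

For small $c_2$, Theorem 6 and (11) allow us to apply (12) to a shortest path. This proves (a). For $\theta=\pi$, (12) gives $L_N-D\gtrsim N^{-1/2}$. Letting $D\to\infty$ in (11) proves the lower bound in (b).

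For the upper bound, decompose any shortest path as in Theorem 6. Let $n$ be large, and let $K_1\ge1$ be a constant. Keep every corkscrew of length $\ell<K_1n\nu$, since it has $O(K_1n)$ segments.

For a longer corkscrew, (2), (3), and Lemma 1 give $\nu^2\ell\lesssim1$. Hence, $\nu^3\lesssim1/n$. Its chord has length at least $\ell/2$, and its heading stays within $\epsilon=O(\nu)$ of the chord direction. By (10), its roll about that direction is $O(\nu\ell)$. In Lemma 7, we therefore have $n\tau^2\lesssim\min(1,\nu\ell)$, and so

$$n\tau+\epsilon\lesssim\sqrt{n\nu\ell}\le\ell/\sqrt{K_1}.$$

For large $K_1$, the lemma replaces this corkscrew by $O(n)$ segments with the same end configurations. The length increases by at most $O(n\tau^3+\nu^3)=O(n^{-1/2})$. There are at most $N_0$ corkscrews. Taking $n$ to be a small multiple of $N$ completes the proof. ∎

## V. Optimal Paths for Distant Configurations

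Fix $\mathbf R_i$, $\mathbf R_f$, and the line of sight $\mathbf e$, and let $D\to\infty$. Constants may now depend on these data.

### A. The two ends of the path

A *departure* is a path on $[0,\infty)$ that starts at the initial configuration and minimizes the excess $\int(1-c)\,ds$. An *arrival* is defined likewise on $(-\infty,0]$ and ends at the final configuration. Denote the two minimum values by $W_i$ and $W_f$.

**Lemma 9.** *Departures exist and form a compact set under locally uniform convergence. Each is a ray in the direction $\mathbf e$ after a constant length $s_*$. If $\mathbf T_i\cdot\mathbf e>0$, the only departure is the alignment maneuver followed by a ray. The corresponding statements hold for arrivals.*

*Proof.* First, suppose $c(0)>0$. Put $u(s)=\int_0^s|c|$ and $\bar z_j(u)=(|z_j(0)|-M_ju)_+$. Since $z'=ck$, we have $|z_j(s)|\ge\bar z_j(u(s))$. With the increasing function $f(r)=(1-r^2)^{-1/2}-1$, it follows that

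$$1-c\ge1-|c|\ge|c|\,f(|\bar z(u)|).$$

Finite excess forces $u\to\infty$, so the excess is at least $\int_0^\infty f(|\bar z(u)|)\,du$. Equality holds exactly when $c>0$ and $|z_j|=\bar z_j$ throughout. This is the alignment maneuver.

In general, three $G$ segments and a ray give bounded excess. Weak compactness of the controls and Fatou's lemma give existence and compactness. A departure reaches $c\ge\frac12$ within a bounded length, and the first part applies to its remainder. Arrivals follow by reversing the path. ∎

For a departure and an arrival, let $d$ be the distance between the two parallel lines containing their rays. Let $\theta\in[0,\pi]$ be the angle between the orientations on these rays, called the *roll mismatch*. Neither depends on $D$. Define

$$\Gamma=\min\left(\tfrac12d^2+\kappa\theta^2\right), \tag{13}$$

where the minimum is over all such pairs.

### B. The middle of the path

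The next lemma shows that $Z_*$ is the most economical way to enclose area over a long distance. It is proved in the Appendix.

**Lemma 10.** *There is a $C^1$ function $\Phi$ on $\mathbb R^2$, with $|\nabla\Phi(Z)|\lesssim1+|Z|$, such that every Lipschitz curve with $\dot Z\in\mathcal K$ satisfies*

$$\Delta:=\frac12|Z|^2+\frac{\mathcal B}{4}-\frac{\mathcal B}{\mathcal A}Z\wedge\dot Z-\frac{d}{dt}\Phi(Z)\ge0\quad\text{a.e.}$$

*If $\Delta=0$ a.e. on $\mathbb R$, then $Z$ is a time shift of $Z_*$.*

**Theorem 11.** *(a) For fixed $\mathbf R_i,\mathbf R_f,\mathbf e$, as $D\to\infty$,*

$$L^*=D+W_i+W_f+\frac{\Gamma}{D}+o(1/D).$$

*(b) Suppose that all pairs attaining (13) have the same mismatch $\theta>0$, and put $\tau=4\theta/(\mathcal AD)$. For large $D$, every shortest path has no $S$ segment and is a single corkscrew apart from two ends of bounded length. It has $O(D^2)$ segments, of which*

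$$(1+o(1))\,\frac{M_1M_2\,\rho(2-\rho)}{2\theta}\,D^2$$

*are $C$ segments. These have total length $(\rho+o(1))D$. On all but a fraction $o(1)$ of its length, the path follows the pattern of Table I or its mirror image with period $(4+o(1))\tau$, up to inserted $G$ segments of length $o(\tau)$.*

*(c) The hypothesis of (b) holds for almost all $(\mathbf R_i,\mathbf R_f)$ with $\mathbf T_i\cdot\mathbf e>0$ and $\mathbf T_f\cdot\mathbf e>0$.*

*Proof.* In (c), the pair is unique by Lemma 9. Rotating $\mathbf R_f$ about $\mathbf e$ rotates the arrival, and exactly one rotation angle gives $\theta=0$. This proves (c). We prove (a) and (b) in five steps, writing $W=W_i+W_f$.

*Step 1: Upper bound.* Follow a pair attaining (13) for the length $s_*$ at each end. The remaining chord has length $D-2s_*+W+d^2/(2D)+O(D^{-2})$ and direction $\mathbf e+O(1/D)$. The roll mismatch about it is $\theta+O(1/D)$.

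Fix $\eta>0$, and apply Lemma 7 with $n=\lfloor\mathcal AD^2/(16(\theta+\eta))\rfloor$. The parameter $\tau$ of that lemma satisfies

$$4n\tau/D\to\sqrt{\theta/(\theta+\eta)}<1,\qquad Dn\mathcal B\tau^3\to\kappa\theta^{3/2}(\theta+\eta)^{1/2}.$$

Letting $\eta\to0$ gives the upper bound in (a).

*Step 2: Separating the ends.* Take any sequence of shortest paths with $D\to\infty$. It suffices to prove the remaining claims along a subsequence. We may assume that the paths, viewed from either end, converge locally uniformly. By Step 1 and Fatou's lemma, the limits are a departure and an arrival. Let $d,\theta$ now refer to this pair, and define

$$E(u)=\int_{s_*+u}^{L-s_*-u}(1-c)\,ds,\qquad 0\le u\le2.$$

Then $E(0)\to0$, so $\mathbf T\to\mathbf e$ uniformly on $[s_*,L-s_*]$.

Appending an alignment maneuver at $s_*+u$ shows that the excess before that point is at least $W_i-O(|z(s_*+u)|^3)$. The same argument applies at the other end. With Step 1, this gives, for a constant $K_2$,

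$$E(u)\le K_2/D+K_2(-E'(u))^{3/2}.$$

Hence, $(E-K_2/D)^{1/3}$ decreases at least at a fixed rate while it is positive. Since $E(0)\to0$, we have $E(1)\le K_2/D$ for large $D$. Choose $u\in[1,2]$ with $-E'(u)\le K_2/D$. Then $|z|^2=O(1/D)$ at $s_1=s_*+u$ and $s_2=L-s_*-u$.

Let $D_1\mathbf e_1$ be the chord from $s_1$ to $s_2$, with $|\mathbf e_1|=1$, and put $\mathcal E=s_2-s_1-D_1$. The lateral part of this chord has length $d+o(1)$. Thus, $D_1=D+O(1)$ and $\mathbf e_1=\mathbf e+O(1/D)$. Adding the three parts of the path gives

$$L\ge D+W+\frac{d^2}{2D}+\mathcal E+o(1/D). \tag{14}$$

In particular, $\mathcal E=O(1/D)$.

*Step 3: Lower bound.* If $\theta=0$, then (14) suffices. Otherwise, use the coordinates (10) about $\mathbf e_1$ on $[s_1,s_2]$, with $\chi(s_1)=0$. We still have $|z|^2=O(1/D)$ at both ends, and $\mathcal E\ge\int\frac12|z|^2d\chi$.

The roll gained is $\frac12\int z\wedge dz+O(\mathcal E)$, and its absolute value is at least $\theta-o(1)$. Reflecting the path in a plane containing $\mathbf e_1$ and reversing $\mathbf U$ is a symmetry that changes the sign of the roll. So we may assume that the roll is positive.

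Put $\tau=4\theta/(\mathcal AD)$, $\chi=\tau t$, and $z=\tau Z(t)$. Integrate Lemma 10 over $0\le t\le D_1/\tau$ and multiply by $\tau^3$. The boundary terms are $O(\tau^3+\tau/D)$. Therefore,

$$
\begin{aligned}
\mathcal E&\ge\frac{2\mathcal B}{\mathcal A}\tau\theta-\frac{\mathcal B}{4}\tau^2D+\tau^3\int\Delta\,dt+o(1/D)\\
&=\frac{\kappa\theta^2}{D}+\tau^3\int\Delta\,dt+o(1/D).
\end{aligned}
$$

With (14), this proves (a). It also shows that the limiting pair attains (13), and that $\int\Delta\,dt=o(D^2)$. Since $D_1/\tau\asymp D^2$, the mean of $\Delta$ tends to zero.

*Step 4: Density of segments.* Assume the hypothesis of (b). By Lemma 4 and (3), $\delta^3\lesssim E(0)\to0$ on $[s_*+\frac14,L-s_*-\frac14]$. Apply Lemma 5 to this interval. For large $D$, its core contains $[s_1,s_2]$.

On that subinterval, $|\mathbf T-\mathbf p|\le2\nu$, so $|\mathbf e_1-\mathbf p|\lesssim\nu$ and $|z|\lesssim\nu$. The roll gained is therefore $O(\nu D)$, which forces $\nu\gtrsim\tau$. By Lemma 5(a), $\delta\gtrsim\tau$ on the whole path.

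Now (8) shows that there is no $S$ segment and that $[s_1,s_2]$ is a corkscrew. It also shows that the two ends have $O(D)$ segments, and that each unit $t$-interval has $O(1)$ segments.

*Step 5: The limiting pattern.* Choose $\eta_D\to0$ that bounds both $1/D$ and the mean of $\Delta$. Call $t_0$ *good* if the window $|t-t_0|\le\eta_D^{-1/3}$ lies in $[0,D_1/\tau]$ and the integral of $\Delta$ over it is at most $\eta_D^{1/3}$. By Markov's inequality, all but a fraction $o(1)$ of the points are good.

Take any sequence of good points. The values $Z(t_0)$ are bounded, because $Z$ is Lipschitz and $\Delta\ge\frac12|Z|^2-O(1+|Z|)$. Along a subsequence, $Z(t_0+\cdot)$ converges locally uniformly, and its derivative $k$ converges weakly. Since $\Delta$ is affine in $\dot Z$, the limit has $\Delta=0$. After a bounded shift of $t$, the limit is $Z_*$.

To exclude additional short $C$ segments, we pass to the limit in (4). Scale $\lambda$ so that $(p_0,q/\tau,\mu/\tau,\varphi/\tau^2)$ is a unit vector at the new time $t=0$. As a function of $t$, this vector solves a linear system with bounded coefficients. A subsequence therefore converges locally uniformly to a nonzero limit, again written $(p_0,q,\mu,\varphi)$.

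In the limit, $p_0$ and $\mu$ are constant, $q=p_0Z_*+\bar q$ for a constant $\bar q$, and

$$\dot\varphi_1=q_1-\mu M_2\dot y_*,\qquad \dot\varphi_2=q_2+\mu M_1\dot x_*.$$

Moreover, (6) gives $p_0\ge0$ and $\dot Z_*\cdot\varphi=M_1|\varphi_1|+M_2|\varphi_2|$. Hence, $\varphi_1(0)=\varphi_1(2)=0$ and $\varphi_2(\pm\rho)=0$. Integration between these zeros gives $\bar q=0$ and

$$
\begin{aligned}
\varphi_2&=(\rho-|t|)\left(\mu M_1-\tfrac12p_0M_2(\rho+|t|)\right),&&|t|\le\rho,\\
\varphi_1&=\tfrac12p_0M_1t(2-t)-\mu M_2y_*(t),&&0\le t\le2.
\end{aligned}
$$

Since $\varphi_2\ge0$ on $[-\rho,\rho]$, we have $\mu M_1\ge p_0M_2\rho$. As the limit is nonzero, $\mu>0$. It follows that $\varphi_2>0$ on $(-\rho,\rho)$.

In both rows of Table I, $M_2\rho\ge M_1$. Hence, $\mu M_2\rho\ge p_0M_1$. Since $y_*>\frac12\rho\,t(2-t)$ on $(0,2)$, we obtain $\varphi_1<0$ there. The same calculation applies to each half period, with alternating signs.

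For large $D$, a compact subinterval of an open slanted side of $Z_*$ thus corresponds to a single $C$ segment of the path. Between two consecutive subintervals of this kind, one component of $\varphi$ has no zero. By Lemma 3(a), the two $C$ segments are separated by at most one $G$ segment. Weak convergence of $k$ makes the $t$-lengths of the segments converge to those in $Z_*$. This proves the claim about the pattern.

Finally, fix $H\ge1$. For large $D$, a $t$-window of length $H$ at a good point contains $H+O(1)$ segments of type $C$, with total $t$-length $\rho H+O(1)$. Any other window has $O(H)$ segments by Step 4. Averaging over windows and letting $H\to\infty$ gives $(1+o(1))D/\tau$ segments of type $C$, with total length $(\rho+o(1))D$. ∎

*Remark 1.* The formulas in Theorem 11 are invariant under scaling. For example, if $M_1=M_2=M$, a pure roll by $\theta\in(0,\pi]$ over a distance $D$ has optimal length $D+4\theta^2/(3M^2D)+o(1/D)$. It uses $(1+o(1))M^2D^2/(2\theta)$ segments of type $C$.

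## VI. Conclusion

In this article, the nine segments of the pitch and yaw model were shown to suffice for every pair of 3D configurations. A finite list of segment sequences does not exist, but the number of pieces is uniformly bounded once corkscrews are admitted. For distant configurations with a unique nonzero optimal roll mismatch, a corkscrew takes the place of the straight segment of a $CSC$ path. Its limiting pattern changes at the rate ratio $\sqrt2$. This confirms the expectation in [6] that the 3D solution depends on the vehicle parameters.

*Remark 2.* The bound $N_0$ has not been optimized, and we do not give a closed-form shortest path for a given pair of configurations. The results also rely on the roll rate being zero. If any positive roll rate is allowed, the maneuver in Remark 1 can be flown in a straight line for large $D$.

## Appendix: Proof of Lemma 10

We construct a vector field of constant divergence that is bounded by the running cost. This is the usual flow certificate for an isoperimetric inequality [18]. Write $Z=(M_1x,M_2y)$, so that $|\dot x|,|\dot y|\le1$, and put

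$$P=x^2+\frac{2}{\rho^3}y^2+\frac2\rho-1.$$

### A. The certificate

Let $a(x)=x-x^3/3$ for $0\le x\le1$, and $a(x)=2/3$ for $x\ge1$. In the first quadrant, put $u=(1-y/\rho)_+$. For $y<\rho$, also put

$$\xi=\frac{x}{1-y},\qquad r=\frac{\rho-y}{1-y}\in(0,1].$$

Terms containing $u$ are taken to be zero for $y\ge\rho$. Define

$$\Psi=a(x)-u^3a(\xi).$$

This function is $C^1$, has a bounded gradient, and vanishes on both axes. It therefore extends to a $C^1$ function on $\mathbb R^2$ that is odd in each variable. Let $F_1=\Psi_y$ and $F_2=4y/\rho^2-\Psi_x$. In the first quadrant,

$$F_1=\frac{u^2}{\rho}\big(3a(\xi)-r\xi a'(\xi)\big),\qquad F_2=\frac{4y}{\rho^2}-a'(x)+\frac{u^2}{\rho}\,r\,a'(\xi).$$

Thus, $F_1\ge0$, with strict inequality if $x>0$ and $y<\rho$.

Also, $F_2>0$ for $y>0$. This is immediate if $y\ge\rho$ or $x\ge1$. Otherwise, the bounds $a'(\xi)\ge1-\xi^2$ and $u\le1-y$ give

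$$F_2\ge\frac{4y}{\rho^2}-1+\frac{u^3}{1-y}+x^2\left(1-\frac{u^3}{(1-y)^3}\right)\ge\frac{4y}{\rho^2}-1+u^3\ge\frac{4y}{\rho^2}-\frac{3y}{\rho}>0.$$

Using $2-3a(\xi)=(1-\xi)_+^2(2+\xi)$, we obtain

$$P-F_1-F_2=(x^2-1)_++\frac2\rho\left(\frac y\rho-1\right)_+^2+\frac{u^2}{\rho}(1-\xi)_+^2\big(2+\xi-r(1+\xi)\big)\ge0. \tag{15}$$

By symmetry, $|F_1|+|F_2|\le P$ on $\mathbb R^2$. Therefore,

$$\mathcal D:=P-\frac{2}{\rho^2}(x\dot y-y\dot x)-\frac{d}{dt}\left(\Psi-\frac{2xy}{\rho^2}\right)=P-F_1\dot y+F_2\dot x\ge0. \tag{16}$$

### B. The case of equality

Suppose $\mathcal D=0$ a.e. on $\mathbb R$. By (15), the curve stays in the set

$$|x|\le1,\qquad \min(\rho,1-|x|)\le|y|\le\rho. \tag{17}$$

By (16), $\dot x=-\operatorname{sgn}y$ a.e. where $y\ne0$, and $\dot y=\operatorname{sgn}x$ a.e. where $x\ne0$ and $|y|<\rho$.

Since $x$ is bounded, $y$ has zeros at arbitrarily early and late times. At each zero, $x=\pm1$ by (17), so $\dot y=\pm1$ nearby and the zero is isolated.

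Start from $(1,0)$ at $t=0$. Then $y>0$ and $\dot x=-1$ until the next zero of $y$. That zero must occur at $x=-1$, so at $t=2$. The bound $|\dot y|\le1$ and (17) force $y=\min(t,\rho,2-t)$ on $[0,2]$. The motion from $(-1,0)$ is symmetric. Hence, $(x,y)$ is a time shift of $(x_*,y_*)$.

### C. The two regimes

If $M_2>\sqrt2M_1$, then $2M_1^2=M_2^2\rho^3$. Substitution shows that $\frac12M_1^2\mathcal D$ has the form $\Delta$ required in Lemma 10.

If $M_2\le\sqrt2M_1$, then $\rho=1$. Let $\widetilde{\mathcal D}\ge0$ be the expression (16) for the rotated curve $(y,-x)$, and set

$$\Delta=\frac{2M_2^2-M_1^2}{6}\,\mathcal D+\frac{2M_1^2-M_2^2}{6}\,\widetilde{\mathcal D}.$$

The first coefficient is positive and the second is nonnegative. Apart from a total derivative, this expression equals

$$\frac12|Z|^2+\frac{M_1^2+M_2^2}{6}-\frac{M_1^2+M_2^2}{3M_1M_2}\,Z\wedge\dot Z,$$

whose two constants are $\mathcal B/4$ and $\mathcal B/\mathcal A$.

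In both regimes, $\Phi$ is a multiple of $xy$ plus a $C^1$ function with bounded gradient, and $\Delta=0$ implies $\mathcal D=0$. This proves the lemma. ∎
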